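# INERTIAL REGULARIZATION METHOD FOR BILEVEL VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS WITH A NONMONOTONE UPPER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inertial subgradient extragradient method with vanishing regularization for a bilevel problem in a real Hilbert space. The feasible set $\Omega$ consists of the common solutions of a monotone Lipschitz variational inequality and a nonexpansive fixed point problem. The upper-level operator need not be monotone. It is the sum of a strongly monotone operator and a compact operator, both Lipschitz, so in finite dimensions it is an arbitrary Lipschitz operator. Under a growth condition at infinity, and without an error bound, we prove that the iterates are relatively compact in norm and follow the projected dynamical system on $\Omega$.

When the upper level minimizes a possibly nonconvex objective, the distance to the stationary set tends to zero in weighted mean. Every cluster point is stationary if $\dim\Omega\le3$ and the objective is $C^3$. This fails in $\mathbb R^4$, even for a quadratic objective and a smooth convex lower level. For finite-dimensional semialgebraic data and nonincreasing regularization parameters $\alpha_n$, the whole sequence converges if $\sum\alpha_n^{1+\epsilon}<\infty$ for all $\epsilon>0$. For the method without inertia, this condition is also necessary for convergence on all such problems.

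**Keywords.** Bilevel variational inequality; Fixed point; Nonconvex optimization; Projected dynamical system; Regularization.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $A:H\to H$, the variational inequality problem asks for $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Its solution set $VI(A,C)$ is often large, and one wishes to select a solution by a second criterion. For a nonexpansive mapping $S$ and an operator $F$ on $H$, this leads to the bilevel problem
$$\text{find }p\in\Omega:=VI(A,C)\cap \operatorname{Fix}(S)\ \text{ such that }\ \langle Fp,y-p\rangle\ge0,\quad\forall y\in\Omega.\tag{1.1}$$
We write $\Gamma$ for its solution set. If $F=\nabla g$, then $\Gamma$ is the set of stationary points of $g$ on $\Omega$.

Since the projection onto $\Omega$ is unavailable, the usual approach adds a vanishing multiple of $F$ to a method for the lower level. For the fixed points of a nonexpansive mapping $T$, Yamada [27] proposed
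$$x_{n+1}=Tx_n-\alpha_nFTx_n.$$
Maingé [20] combined this idea with the extragradient method. Hieu, Anh and Muu [16] studied the scheme
$$\begin{cases}z_n=P_C(x_n-\lambda_n(Ax_n+\alpha_nFx_n)),\\ x_{n+1}=P_{T_n}(x_n-\lambda_n(Az_n+\alpha_nFx_n)),\end{cases}$$
where $T_n$ is a half-space containing $C$. Akutsah, Mebawondu, Ugwunnadi and Narain [1] added a fixed point constraint, a viscosity term and the generalized inertial step $x_n+\theta_n(S_nx_n-S_nx_{n-1})$. All these works assume that $F$ is strongly monotone. Merely monotone upper levels have been treated by averaging [19], by double loops [11], and under a condition of Attouch–Czarnecki type [9].

Many selection problems are not monotone. Finding the worst equilibrium of a game for a convex social cost is one example. Even the second experiment in [1] uses $Fx=\sin x$, which is not monotone on the whole space. For nonmonotone operators, Iiduka [17] obtained convergence under a hypothesis on the generated sequence. Samadi and Yousefian [23] treated nonconvex objectives with an inner loop approximating $P_\Omega$, under weak sharpness. Jiang *et al.* [18] gave a conditional gradient method for the case where the lower level is a convex minimization problem.

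It is natural to ask what the original single-loop method does when $F$ is not monotone and the lower level has no error bound. We answer this under Assumption 3.1. Its main requirements are that $A$ is monotone and Lipschitz, that $F$ is a Lipschitz compact perturbation of a strongly monotone Lipschitz operator, and that a growth condition holds at infinity.

1. The iterates are relatively compact in norm. On the time scale $\sum\lambda_n\alpha_n$, they follow the projected dynamical system of $F$ on $\Omega$ (Theorem 4.4).
2. If $F=\nabla g$, their distance to $\Gamma$ tends to zero in weighted mean, and also along a computable selection of iterates (Theorem 4.5).
3. If moreover $\dim\Omega\le3$ and $g$ is $C^3$, every cluster point is stationary (Theorem 4.5). The number 3 is optimal for every admissible choice of parameters (Example 5.1).
4. For $F=\nabla g$, finite-dimensional semialgebraic data and nonincreasing $\alpha_n$, the whole sequence converges if $\sum\alpha_n^{1+\epsilon}<\infty$ for all $\epsilon>0$ (Theorem 4.6). Otherwise the method without inertia fails to converge on some such problem (Example 5.2). Thus $1/n$ is the only power schedule that always works.

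Projected dynamical systems go back to Dupuis and Nagurney [12], and the passage from tracking to stationarity follows Benaïm and Hirsch [5, 6]. The closest tracking results that we know are finite-dimensional. They concern fixed point iterations with a smooth limit map [21] and distributed projections onto convex sets [24]. Our dimension threshold parallels the one found by Ferry [13] and Fu [14] for critical values of distance functions. Example 5.1 uses a critical arc in the spirit of Whitney [26]; see [22] for related pathologies of the subgradient method.

Section 2 collects the tools, and Section 3 states the method. Section 4 contains the convergence theorems, Section 5 the examples showing their sharpness, and Section 6 some closing comments.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. For a closed convex set $K$, we denote by $P_K$ the metric projection, by $N_K$ the normal cone, and by $\dim K$ the dimension of its affine hull. An operator is *compact* if it maps bounded sets to relatively compact sets. The letter $M$ denotes constants that may change from line to line.

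For $A$ monotone and Lipschitz and $S$ nonexpansive, the set $\Omega$ is closed and convex. It is the zero set of the Lipschitz function
$$r(x)=\|x-P_C(x-Ax)\|+\|x-Sx\|.$$
We shall use the standard inequality
$$\min\{1,\lambda\}\,\|x-P_C(x-Ax)\|\le\|x-P_C(x-\lambda Ax)\|,\qquad\lambda>0.\tag{2.1}$$

**Lemma 2.1.** *If $x_j\rightharpoonup x$ and $r(x_j)\to0$, then $x\in\Omega$.*

*Proof.* The demiclosedness principle [4] gives $Sx=x$. The points $z_j=P_C(x_j-Ax_j)$ converge weakly to $x$, so $x\in C$. For $y\in C$,
$$\langle Ay,y-z_j\rangle\ge\langle Az_j,y-z_j\rangle\ge\langle Az_j-Ax_j+x_j-z_j,\,y-z_j\rangle\to0 .$$
Hence $\langle Ay,y-x\rangle\ge0$, and Minty's lemma gives $x\in VI(A,C)$. $\square$

**Lemma 2.2** (Opial, see [4]). *Let $W\subset H$ be nonempty. If $\|x_j-y\|$ converges for each $y\in W$ and all weak cluster points of $\{x_j\}$ lie in $W$, then $\{x_j\}$ converges weakly.*

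**Lemma 2.3** ([10, Chapter III]). *Let $G:H\to H$ be Lipschitz, $f\in L^\infty(0,T;H)$ and $y\in\Omega$. There is a unique absolutely continuous $Y:[0,T]\to\Omega$ with $Y(0)=y$ and $\nu:=-Y'-GY-f\in N_\Omega(Y)$ almost everywhere.*

Since $Y$ stays in $\Omega$, we have $\langle\nu,Y'\rangle=0$ almost everywhere. Thus $\|Y'\|$ and $\|\nu\|$ are at most $\|GY+f\|$, and $Y$ is Lipschitz. For $G=F$ and $f=0$ we write $Y(t)=\Phi_ty$. This is the *projected dynamical system* of $F$ on $\Omega$. Each $\Phi_t$ is Lipschitz, and the equilibria are the points of $\Gamma$.

**Lemma 2.4** (Łojasiewicz inequalities). *Let $H=\mathbb R^d$, and let $A$, $C$, $S$ and $g\in C^1$ be semialgebraic.*

1. *For each ball there are $m\ge2$ and $M$ such that $\operatorname{dist}(x,\Omega)^m\le Mr(x)$ on that ball.*
2. *Let $\Lambda$ be a compact set of stationary points of $g$ on $\Omega$, with $g=g^*$ on $\Lambda$. There are $\vartheta\in[\frac12,1)$ and $M$ such that $|g(y)-g^*|^\vartheta\le M\operatorname{dist}(0,\nabla g(y)+N_\Omega(y))$ for all $y\in\Omega$ near $\Lambda$.*

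Part 1 is [7, Corollary 2.6.7]. Part 2 follows from [8, Theorem 3.1], applied to $g$ plus the indicator function of $\Omega$, and a finite covering of $\Lambda$.

**Lemma 2.5** ([2, Section 4]). *For $\frac13<p<1$, there are $M\geq1$ and $u:[0,1]\to\mathbb R^3$ such that $M^{-1}|t-t'|^p\le|u(t)-u(t')|\le M|t-t'|^p$ for all $t,t'$.*

## 3. The Algorithm

**Assumption 3.1.**

**Condition A.**

1. $A:H\to H$ is monotone and $L_1$-Lipschitz. The mappings $S,S_n:H\to H$ are nonexpansive, and $\Omega\ne\emptyset$.
2. $F=F_0+F_1$ is $L_2$-Lipschitz, where $F_0$ is Lipschitz and $\gamma$-strongly monotone, and $F_1$ is compact.
3. Either $\liminf_{\|x\|\to\infty}r(x)/\|x\|>0$ or $\liminf_{\|x\|\to\infty}\langle Fx,x\rangle/\|x\|^2>0$.

**Condition B.**

1. $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
2. $\theta\ge0$ and $0<\varepsilon_n=O(\alpha_n^2)$.
3. $\mu\in(0,1)$, $\lambda_1>0$, $\zeta_n\ge0$ and $\bar\lambda:=\lambda_1+\sum\zeta_n<\infty$.

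**Algorithm 3.2.** Choose $x_0,x_1\in H$. For $n\ge1$, proceed as follows.

**Step 1.** Let $\theta_n=\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}$, with $\theta_n=\theta$ if $x_n=x_{n-1}$. Put
$$w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1}).$$

**Step 2.** With $\tau_n=\lambda_n\alpha_n$, compute
$$z_n=P_C(w_n-\lambda_nAw_n-\tau_nFw_n),\qquad q_n=P_{T_n}(w_n-\lambda_nAz_n-\tau_nFw_n),$$
where $T_n=\{w:\langle w_n-\lambda_nAw_n-\tau_nFw_n-z_n,\,w-z_n\rangle\le0\}$. Update
$$\lambda_{n+1}=\min\left\{\frac{\mu(\|w_n-z_n\|^2+\|q_n-z_n\|^2)}{2\langle Aw_n-Az_n,q_n-z_n\rangle},\ \lambda_n+\zeta_n\right\},$$
reading the quotient as $+\infty$ when its denominator is not positive.

**Step 3.** Put $x_{n+1}=\frac12(q_n+Sq_n)$.

**Remark 3.3.**

1. In finite dimensions, every Lipschitz $F$ satisfies Condition A(2), with $F_0=I$. In general, the condition covers the gradient of $\frac\gamma2\|x\|^2+\psi(Bx)$, where $B$ is compact and linear and $\nabla\psi$ is Lipschitz. Condition A(3) holds whenever $C$ is bounded.
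2. The decomposition of $F$ cannot simply be dropped. For $A=F=0$, $C=H$ and $\theta=0$, the example of [15] gives iterates that are not relatively compact.
3. Steps 1 and 2 are taken from [1]. We omit the viscosity term $\beta_nf(x_n)$ of [1] because it competes with $F$. For instance, take $H=C=\mathbb R$, $A=0$, $S=F=I$, $f\equiv1$, $\alpha_n=\beta_n$ and no inertia. That scheme becomes $x_{n+1}=x_n+\beta_n(1+O(|x_n|))$, which cannot converge to the solution $0$.

## 4. Convergence Analysis

In this section, Assumption 3.1 holds and $\{x_n\}$ is generated by Algorithm 3.2. We begin with three lemmas.

**Lemma 4.1.** *We have $\min\{\lambda_1,\mu/L_1\}\le\lambda_n\le\bar\lambda$. There are $c,M>0$ and $n_0$ such that, for all $n\ge n_0$ and $y\in\Omega$,*
$$\begin{aligned}\|x_{n+1}-y\|^2\le{}&\|x_n-y\|^2-2\tau_n\langle Fx_n,x_n-y\rangle\\&-c\big(r(x_n)^2+\|x_{n+1}-x_n\|^2\big)+M\tau_n^2\big(1+\|x_n\|^2+\|y\|^2\big).\end{aligned}\tag{4.1}$$
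*The constants depend on $A$ only through $L_1$ and $\{\lambda_n\}$. Moreover, $\{x_n\}$ is bounded.*

*Proof.* The quotient in Step 2 is at least $\mu/L_1$, which gives the bounds on $\lambda_n$. Since $\lambda_{n+1}\le\lambda_n+\zeta_n$, the step sizes converge. Hence $\mu\lambda_n/\lambda_{n+1}\le(1+\mu)/2$ for $n\ge n_0$.

Let $y\in\Omega$. Then $y\in C\subset T_n$, and $\langle Az_n,z_n-y\rangle\ge0$ by monotonicity. The projection inequality gives
$$\begin{aligned}\|q_n-y\|^2&\le\|w_n-y\|^2-\|w_n-q_n\|^2-2\langle\lambda_nAz_n+\tau_nFw_n,q_n-y\rangle\\&\le\|w_n-y\|^2-\|w_n-z_n\|^2-\|q_n-z_n\|^2-2\tau_n\langle Fw_n,z_n-y\rangle\\&\quad+2\langle w_n-\lambda_nAz_n-\tau_nFw_n-z_n,\,q_n-z_n\rangle.\end{aligned}$$
Since $q_n\in T_n$, the last term is at most
$$2\lambda_n\langle Aw_n-Az_n,q_n-z_n\rangle\le\tfrac{1+\mu}2\big(\|w_n-z_n\|^2+\|q_n-z_n\|^2\big).$$
Also $\|x_{n+1}-y\|^2\le\|q_n-y\|^2-\frac14\|q_n-Sq_n\|^2$. Putting
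$$\Delta_n^2=\|w_n-z_n\|^2+\|q_n-z_n\|^2+\|q_n-Sq_n\|^2,$$
we obtain
$$\|x_{n+1}-y\|^2\le\|w_n-y\|^2-2\tau_n\langle Fw_n,w_n-y\rangle+2\tau_n\|Fw_n\|\Delta_n-\tfrac{1-\mu}4\Delta_n^2 .$$
We have $\|w_n-x_n\|\le\varepsilon_n=O(\tau_n^2)$. By (2.1) and the nonexpansiveness of $P_C$ and $S$,
$$r(x_n)+\|x_{n+1}-x_n\|\le M\big(\Delta_n+\tau_n(1+\|x_n\|)\big).$$
Young's inequality now yields (4.1).

Fix $y$. Either alternative of Condition A(3) provides $R$ such that, for large $n$, (4.1) gives $\|x_{n+1}-y\|\le\|x_n-y\|$ whenever $\|x_n\|\ge R$. When $\|x_n\|<R$, it bounds $\|x_{n+1}-y\|$ by a constant. Thus $\{x_n\}$ is bounded. $\square$

Put $t_n=\sum_{i<n}\tau_i$, and let $X(t)=x_n$ for $t_n\le t<t_{n+1}$. Define
$$\bar\tau(a)=\sup\{\tau_n:t_{n+1}>a\},\qquad\bar d(a)=\sup_{t\ge a}\operatorname{dist}(X(t),\Omega).$$

**Lemma 4.2.** *Let $\omega\in\mathbb R$ and $T,R>0$. There is $M$ with the following property. Let $a\ge t_{n_0}$, let $Y:[0,T]\to\Omega$ be Lipschitz with $\|Y\|,\|Y'\|\le R$, and put $D(t)=X(a+t)-Y(t)$. Then, for $0\le t\le T$,*
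$$e^{\omega t}\|D(t)\|^2\le\|D(0)\|^2+\int_0^te^{\omega s}\Big(\omega\|D(s)\|^2-2\langle FX(a+s)+Y'(s),D(s)\rangle\Big)ds+M\bar\tau(a).$$

*Proof.* Between the jumps of $X$, the function $e^{\omega s}\|D\|^2$ has derivative $e^{\omega s}(\omega\|D\|^2-2\langle Y',D\rangle)$. At $s=t_{n+1}-a$, inequality (4.1) with $y=Y(s)$ bounds its jump by
$$-2\tau_ne^{\omega s}\langle Fx_n,x_n-Y(s)\rangle+M\tau_n^2.$$
This differs by $O(\tau_n^2)$ from the integral of $-2e^{\omega s}\langle FX,D\rangle$ over the preceding step. These errors sum to $O(\bar\tau(a))$. The incomplete steps at the two ends also contribute $O(\bar\tau(a))$. $\square$

The next lemma uses a density argument familiar from sharp forms of Sard's theorem; compare [3, 14].

**Lemma 4.3.** *Let $F=\nabla g$ and $\dim\Omega\le3$, and let $g$ be $C^3$ on the affine hull of $\Omega$. Then $g(\Gamma)$ has Lebesgue measure zero.*

*Proof.* The Morse–Sard theorem handles the stationary points in the relative interior of $\Omega$. The relative boundary is covered by countably many sets $\psi([0,1]^2)$ with $\psi$ Lipschitz. Fix one such $\psi$, and put $E=\psi^{-1}(\Gamma)$ and $\varphi=g\circ\psi$.

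For $x,y\in\Gamma$, stationarity of $x$ gives $g(y)-g(x)\ge-\frac{L_2}2\|y-x\|^2$. By symmetry,
$$|\varphi(a)-\varphi(b)|\le M|a-b|^2,\qquad a,b\in E.$$
Consequently, $\varphi$ maps null subsets of $E$ to null sets. It remains to treat the set $E'\subset E$ of density points.

Fix $k\in\mathbb N$ and $a\in E'$. If $b\in E$ is close enough to $a$, every disc of radius $|a-b|/k$ centered at a point $a+j(b-a)/k$, $0<j<k$, meets $E$. Chaining through these discs gives
$$|\varphi(a)-\varphi(b)|\le9M|a-b|^2/k.$$
Let $E_i$ be the set of $a\in E'$ for which this holds for all $b\in E$ with $|a-b|\le2/i$. Dividing the square into $i^2$ equal squares shows that $\varphi(E_i)$ has outer measure at most $18M/k$. The sets $E_i$ increase to $E'$, and $k$ is arbitrary. Hence $\varphi(E')$ is null. $\square$

**Theorem 4.4.** *Under Assumption 3.1, the sequence $\{x_n\}$ is relatively compact in norm, and $\operatorname{dist}(x_n,\Omega)\to0$. For every $T>0$, there is $M_T$ such that, for $a\ge t_{n_0}$,*
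$$\sup_{0\le t\le T}\|X(a+t)-\Phi_tP_\Omega X(a)\|^2\le M_T\big(\bar d(a)+\bar\tau(a)\big).\tag{4.2}$$
*In particular, the left side tends to zero as $a\to\infty$.*

*Proof.* Fix $y_0\in\Omega$, $T>0$ and a subsequence $\{x_{n_j}\}$. Put $a_j=t_{n_j}-T$ and $X_j(t)=X(a_j+t)$ on $[0,T]$. We pass to further subsequences without relabeling.

We first show that $X_j(t)$ converges weakly for almost every $t$. Sum (4.1), with $y=y_0$, over the steps that meet $[a_j,a_j+T]$. The corresponding sums of $r(x_n)^2$ are bounded independently of $j$, so
$$\int_0^Tr(X_j(t))^2\,dt\le M\bar\tau(a_j)\to0.$$
We may therefore assume that $r(X_j(t))\to0$ almost everywhere.

Let $W$ be the intersection of $\Omega$ with the closed linear span of $\{x_n\}$. This set is separable. By Lemma 2.1, it contains all weak cluster points of $\{X_j(t)\}_j$ for almost every $t$.

For $y\in W$, the functions $\|X_j(\cdot)-y\|^2$ are uniformly bounded. By (4.1), so are the sums of their upward jumps. Hence their total variations are uniformly bounded. By Helly's theorem, a diagonal argument and density, we may assume that $\|X_j(t)-y\|$ converges for all $t$ and all $y\in W$. Lemma 2.2 gives a bounded measurable function $\bar X$ such that
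$$X_j(t)\rightharpoonup\bar X(t)\in\Omega\quad\text{for almost every }t.$$

We next compare $X_j$ with a single curve in $\Omega$. We may assume that $f_j=F_1X_j$ converges weakly in $L^2(0,T;H)$ to some $f\in L^\infty(0,T;H)$. Let $Y$ and $\nu$ be given by Lemma 2.3 with $G=F_0$, this $f$, and $Y(0)=y_0$. Then
$$FX_j+Y'=(F_0X_j-F_0Y)+f_j-f-\nu.$$
Lemma 4.2 with $\omega=2\gamma$ and the strong monotonicity of $F_0$ give
$$e^{2\gamma T}\|x_{n_j}-Y(T)\|^2\le\|X_j(0)-y_0\|^2+2\int_0^Te^{2\gamma s}\langle\nu+f-f_j,\,X_j-Y\rangle\,ds+o(1).$$
Split the inner product as
$$\langle\nu+f-f_j,\,X_j-\bar X\rangle+\langle f-f_j,\,\bar X-Y\rangle+\langle\nu,\,\bar X-Y\rangle.$$
The first term is uniformly bounded and tends to zero almost everywhere, because the values of all $f_j$ lie in one compact set. The weighted integral of the second term tends to zero by weak convergence. The third term is nonpositive, because $\bar X\in\Omega$. Therefore
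$$\limsup_{j\to\infty}\|x_{n_j}-Y(T)\|\le e^{-\gamma T}\sup_n\|x_n-y_0\|.$$

Since $T$ is arbitrary, for each $\epsilon>0$ every subsequence has a further subsequence within $\epsilon$ of a single point of $\Omega$. Thus $\{x_n\}$ is totally bounded and $\operatorname{dist}(x_n,\Omega)\to0$.

Finally, take $Y(t)=\Phi_tP_\Omega X(a)$. By Gronwall's inequality, $Y$, $Y'$ and $\nu$ are bounded on $[0,T]$, uniformly in $a$. We have $FX+Y'=FX-FY-\nu$ and
$$\langle\nu,X-Y\rangle\le\langle\nu,X-P_\Omega X\rangle\le M\bar d(a).$$
Lemma 4.2 with $\omega=-2L_2$ gives (4.2). $\square$

If $F$ is strongly monotone, then $\Phi_t$ contracts exponentially. In that case (4.2) recovers strong convergence to the unique solution of (1.1).

From now on, $\Lambda\subset\Omega$ denotes the nonempty compact set of strong cluster points of $\{x_n\}$.

**Theorem 4.5.** *Let Assumption 3.1 hold with $F=\nabla g$, where $g$ need not be convex.*

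1. *We have $\Lambda\cap\Gamma\ne\emptyset$ and*
$$\lim_{N\to\infty}\frac{\sum_{n\le N}\alpha_n\operatorname{dist}(x_n,\Gamma)}{\sum_{n\le N}\alpha_n}=0.$$
2. *If $k_N$ minimizes $\|X(k+1)-X(k)\|$ over the integers $N\le k<2N$, then $\operatorname{dist}(X(k_N),\Gamma)\to0$.*
3. *If $g(\Lambda\cap\Gamma)$ has empty interior, then $g(x_n)$ converges and $\Lambda\subset\Gamma$. This holds whenever $\dim\Omega\le3$ and $g$ is $C^3$ on the affine hull of $\Omega$.*

*Proof.* Since $\nu\perp Y'$ along the flow, we may define $\ell\ge0$ on $\Omega$ by
$$\ell(y)^2=g(y)-g(\Phi_1y)=\int_0^1\Big\|\frac d{dt}\Phi_ty\Big\|^2dt .$$
The function $\ell$ is continuous and vanishes exactly on $\Gamma$. Put
$$y_k=P_\Omega X(k),\qquad\ell_k=\ell(y_k),\qquad e_k=\sup_{0\le t\le1}\|X(k+t)-\Phi_ty_k\|.$$
By Theorem 4.4, $e_k\to0$, and $\{y_k\}$ is relatively compact with all cluster points in $\Lambda$. Since $\|y_{k+1}-\Phi_1y_k\|\le e_k$, we have
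$$g(y_{k+1})\le g(y_k)-\ell_k^2+Me_k,\qquad\sup_{0\le t\le1}\|X(k+t)-y_k\|\le\ell_k+e_k.\tag{4.3}$$

(1) Summing the first inequality gives $N^{-1}\sum_{k<N}\ell_k^2\to0$. In particular, $\Lambda\cap\Gamma\neq\emptyset$. By compactness, for each $\epsilon>0$ there is $M_\epsilon$ such that
$$\operatorname{dist}(y_k,\Gamma)+\ell_k\le\epsilon+M_\epsilon\ell_k^2\quad\text{for all }k.\tag{4.4}$$
Hence $N^{-1}\int_0^N\operatorname{dist}(X(t),\Gamma)\,dt\to0$. This is the assertion, because $\tau_n/\alpha_n$ lies between two positive constants.

(2) We have $\|X(k+1)-X(k)\|\le\ell_k+2e_k$, so the minimum over $N\le k<2N$ tends to zero. Conversely,
$$\ell_k^2\le M\|y_k-\Phi_1y_k\|\le M\big(\|X(k+1)-X(k)\|+2e_k\big).$$
Thus $\ell_{k_N}\to0$, and (4.4) applies.

(3) Suppose that $g(y_k)$ does not converge. Choose $v\notin g(\Lambda\cap\Gamma)$ strictly between its lower and upper limits. Then $g(y_k)\le v<g(y_{k+1})$ for infinitely many $k$. Along these indices, (4.3) forces $\ell_k\to0$ and $g(y_k)\to v$. A cluster point then lies in $\Lambda\cap\Gamma$ and has value $v$, a contradiction.

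Therefore $g(y_k)$ converges, and (4.3) gives $\ell_k\to0$. Both conclusions follow from (4.3) and (4.4). The last assertion follows from Lemma 4.3. $\square$

Our last theorem uses the Łojasiewicz inequality with errors, as in stochastic approximation [25].

**Theorem 4.6.** *Let Assumption 3.1 hold with $H=\mathbb R^d$ and $F=\nabla g$, and let $A$, $C$, $S$ and $g$ be semialgebraic. Suppose that $\{\alpha_n\}$ is nonincreasing and*
$$\sum_n\alpha_n^{1+\epsilon}<\infty\quad\text{for every }\epsilon>0.\tag{4.5}$$
*Then $\{x_n\}$ converges to a point of $\Gamma$.*

*Proof.* By monotonicity and (4.5), $n\alpha_n^{1+\epsilon}$ is bounded. Thus $\alpha_n=O(n^{\epsilon-1})$ and $t_n=O(n^\epsilon)$ for every $\epsilon>0$.

Put $D_n=\operatorname{dist}(x_n,\Omega)^2$. Lemma 2.4(1) and (4.1) with $y=P_\Omega x_n$ give
$$D_{n+1}\le D_n-c_1D_n^m+Mn^{-1/2},\qquad n\ge n_0,$$
for some $c_1>0$. We show by induction that $D_n\le b_n:=Kn^{-1/(2m)}$ when $K$ is large. If $D_n\le b_n/2$, then $D_{n+1}\le b_n/2+Mn^{-1/2}\le b_{n+1}$. If $b_n/2<D_n\le b_n$, then, since $m\ge2$,
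$$D_{n+1}\le b_n-\big(c_1(K/2)^m-M\big)n^{-1/2}\le b_n-K/n\le b_{n+1}.$$

The right side of (4.2) therefore decays like a power of the iteration index. Since $t_n=O(n^\epsilon)$ for every $\epsilon>0$, the errors $e_k$ in (4.3) decay faster than every power of $k$. So does $E_k=M\sum_{i\ge k}e_i$, where $M$ is the constant in (4.3).

It follows from (4.3) that $g(y_k)$ has a limit $g^*$ and that $\ell_k\to0$. Hence $\Lambda\subset\Gamma$ and $g=g^*$ on $\Lambda$. The numbers $V_k=g(y_k)-g^*+E_k$ decrease to zero, and $V_k-V_{k+1}\ge\ell_k^2$.

For each $k$, some point $y=\Phi_ty_k$ with $t\in[0,1]$ satisfies $\operatorname{dist}(0,\nabla g(y)+N_\Omega(y))\le\ell_k$. For large $k$, Lemma 2.4(2) applies at this point and gives $g(y_k)-g^*\le\ell_k^2+M\ell_k^{1/\vartheta}$. Thus $V_k^\vartheta\le M(\ell_k+E_k^\vartheta)$. If $V_k>0$, concavity yields
$$V_k^{1-\vartheta}-V_{k+1}^{1-\vartheta}\ge\frac{(1-\vartheta)\ell_k^2}{M(\ell_k+E_k^\vartheta)}\ge\frac{1-\vartheta}M\big(\ell_k-E_k^\vartheta\big).$$
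If $V_k=0$, then $\ell_i=0$ for all $i\ge k$. In either case $\sum\ell_k<\infty$.

Since $\|y_{k+1}-y_k\|\le\ell_k+e_k$, the sequence $\{y_k\}$ converges. By (4.3), so does $\{x_n\}$. $\square$

## 5. Examples

The first example shows that the dimension bound in Theorem 4.5(3) is optimal. As $\alpha_n$ decreases, the lower level pushes the iterates uphill along an arc of stationary points. They then slide back along a segment of nonstationary points, and this cycle repeats forever.

**Example 5.1.** *Let $H=C=\mathbb R^3\times\mathbb R$, $S=I$, $g(u,s)=s-\frac12|u|^2$ and $F=\nabla g$. Fix any $x_0,x_1$, any nonexpansive mappings $S_n$ and any parameters satisfying Condition B. There is a convex $h\in C^\infty(H)$ such that Condition A holds with $A=\nabla h$, and $\{x_n\}$ has a cluster point outside $\Gamma$.*

*Proof.* **Step 1: the sets.** Take the curve of Lemma 2.5 with $p=2/5$. The ratio $|u(t)-u(t')|^2/|t-t'|$ tends to infinity as $|t-t'|\to0$, so it attains a positive minimum. Restrict the curve to a minimizing pair, reparametrize affinely and apply a similarity. For a unit vector $e$, we obtain
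$$|u(t)-u(t')|^2\ge2|t-t'|,\qquad u(0)=\sqrt2e,\qquad u(1)=0.$$

Let $\beta_m=4^{-m}$. Choose Lipschitz curves $u_m$ with the same endpoints, converging uniformly to $u$ so fast that
$$\tfrac12|u_l(t)-u_m(t')|^2\ge|t-t'|-\beta_m/4,\qquad l\ge m,\quad t,t'\in[0,1].\tag{5.1}$$
Set $u_m(t)=\sqrt2e$ for $t<0$. Let $I_m=[-\beta_m,1]$ for $m\ge2$, and $I_1=[-R,1]$, where $R$ is large. Define
$$v_m(t)=\big(u_m(t),\ t-\beta_m+\tfrac12|u_m(t)|^2\big),\qquad t\in I_m.$$
Then $g(v_m(t))=t-\beta_m$. The curve $v_m$ ends at $(0,1-\beta_m)$. Denote its initial point by $b_m$, so that $b_m=(\sqrt2e,1-2\beta_m)$ for $m\ge2$.

Let $K_m$ be the closed convex hull of the curves $v_l$, $l\ge m$. These compact sets decrease, and all of them contain $(0,1)$ and $b=(\sqrt2e,1)$.

For $x\in K_1\setminus\{b_1\}$, the vector $x-b_1$ is a positive multiple of $x'-b_1$, where $x'$ lies in a bounded set independent of $R$. Also $Fx=(-u,1)$, with $|u|$ bounded independently of $R$. We can therefore fix $R$ so large that
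$$\langle Fx,b_1-x\rangle<0\quad\text{for all }x\in K_1\setminus\{b_1\}.\tag{5.2}$$

**Step 2: sharp subsets.** For $0<\kappa\le1$, call a compact convex set $\Sigma\subset K$ *$\kappa$-sharp in $K$* if
$$\langle FP_\Sigma x,\,x-P_\Sigma x\rangle\ge\kappa\|x-P_\Sigma x\|,\qquad x\in K.$$
When $\Sigma$ is a point, it suffices to check this on a set whose closed convex hull is $K$.

For $x=(u,s)$ and $x'=(u',s')$, we have
$$\langle Fx,x'-x\rangle=g(x')-g(x)+\tfrac12|u'-u|^2.$$
Let $x=v_m(\sigma)$. For $x'=v_m(t)$ with $t\ge\sigma$, this quantity is at least $t-\sigma$. For $x'=v_l(t)$ with $l>m$, by (5.1) it is at least
$$(t^+-2\beta_l)-(\sigma^+-\beta_m)+|t^+-\sigma^+|-\beta_m/4\ge\beta_m/4,$$
where $t^+=\max\{t,0\}$. Since $v_m$ is Lipschitz, we obtain:

**(a)** The point $v_m(\sigma)$ is sharp in $\operatorname{conv}(v_m([\sigma,1])\cup K_{m+1})$, uniformly in $\sigma\in I_m$.

Fix $m$, and let $\bar s=1-\beta_m/2$ be the last coordinate of $b_{m+1}$. By (5.1) with $t'=1$, the last coordinate of $v_l(t)$ is at least $1-\frac54\beta_l$ for $t\ge0$. So, apart from the vertical initial segment of $v_{m+1}$, the curves generating $K_{m+1}$ lie in $\{s\ge\bar s+\frac34\beta_{m+1}\}$. Hence, for some $\kappa>0$,
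$$s-\bar s\ge\kappa\|x-b_{m+1}\|,\qquad x=(u,s)\in K_{m+1}.\tag{5.3}$$
Put $K(p)=\operatorname{conv}(\{p\}\cup K_{m+1})$, $p_\sigma=(0,\bar s-\sigma)$ and $p'_\xi=(\xi e,\bar s)$. Then:

**(b)** The point $p_\sigma$ is sharp in $K(p_\sigma)$, uniformly for $\sigma$ in compact subsets of $(0,\beta_m/2]$.

**(c)** Both $b_{m+1}$ and the segment $\Sigma_\xi=[p'_\xi,b_{m+1}]$ are sharp in $K(p'_\xi)$, uniformly in $\xi\in[0,\sqrt2]$.

Statement (b) follows from (5.3) and $Fp_\sigma=(0,1)$. The assertion about $b_{m+1}$ follows from (a) for $m+1$ and the identity $\langle Fb_{m+1},p'_\xi-b_{m+1}\rangle=\sqrt2\|p'_\xi-b_{m+1}\|$.

For the segment, let $x=(u,s)\in K(p'_\xi)$ and $y=P_{\Sigma_\xi}x$. The case $y=b_{m+1}$ has just been treated. Otherwise $\langle(e,0),x-y\rangle\le0$, and so
$$\langle Fy,x-y\rangle\ge s-\bar s\ge\kappa\operatorname{dist}(x,\Sigma_\xi).$$
The last inequality holds at $p'_\xi$ and on $K_{m+1}$, hence on $K(p'_\xi)$ by convexity.

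**Step 3: steering the iterates.** Choose $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$, $0<\chi''\le1$ on $(0,\infty)$, and $\chi''=1$ on $[1,\infty)$. Let $\{a_i\}$ be dense in the unit sphere. For a nonempty compact convex $K\subset K_1$, put
$$h_K(x)=\sum_{i\ge1}2^{-i}\chi\Big(\langle a_i,x\rangle-\max_{y\in K}\langle a_i,y\rangle\Big).$$
This function is convex, has zero set $K$, grows quadratically, and has a $1$-Lipschitz gradient. Its derivatives of each order are locally bounded, uniformly in $K$.

Call $h=\sum_j\eta_jh_{K^j}$ *admissible* if the sets $K^j$ decrease, $\eta_j>0$ and $\sum\eta_j<\mu/\bar\lambda$. Then $h$ is smooth, and $A=\nabla h$ satisfies Condition A with $L_1=\mu/\bar\lambda$, $r=\|\nabla h\|$ and $\Omega=\bigcap K^j$. The step sizes satisfy $\lambda_{n+1}=\lambda_n+\zeta_n$. Hence $\tau_n$ and the constants in (4.1) do not depend on $h$. Since $T_n=H$, each iterate depends continuously on $\nabla h$ under locally uniform convergence.

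We say that a finite admissible sum $h$ *realizes* $(K,p)$ if its zero set is $K$ and its iterates converge to $p$. Let $\mathbb B$ be the closed unit ball.

*Claim.* For $0<\rho\le\kappa/2$, there is $\delta\in(0,\rho/4]$ with the following property. Suppose that $h$ realizes $(K,p)$, that $\Sigma$ is $\kappa$-sharp in $K'$, and that
$$K'\subset K\subset K'+\delta\mathbb B,\qquad\operatorname{dist}(p,\Sigma)\le\delta.$$
Then, for every large $N$ and all sufficiently small $\eta>0$, the iterates $x'_n$ of $h'=h+\eta h_{K'}$ satisfy $\operatorname{dist}(x_n',\Sigma)\to0$ and
$$\|x'_N-p\|\le\rho,\qquad\operatorname{dist}(x'_n,\Sigma)\le\rho,\qquad\|x'_{n+1}-x'_n\|\le\rho\sqrt{2/c}\qquad(n\ge N).\tag{5.4}$$

To prove this, put $d(x)=\operatorname{dist}(x,\Sigma)$. The function $\langle FP_\Sigma x,x-P_\Sigma x\rangle-\kappa d(x)$ is nonnegative on $K'$. It is Lipschitz on $K_1+\mathbb B$, with a constant $M_0$ depending only on $K_1$. As $F$ is $1$-Lipschitz,
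$$\langle Fx,x-P_\Sigma x\rangle\ge\tfrac\kappa2d(x)-M_0\operatorname{dist}(x,K')\quad\text{when }d(x)\le\rho.\tag{5.5}$$
Choose $\delta\le\rho/4$ with $2M_0\delta\le\kappa\rho/8$.

Suppose that $\rho/2\le d(x)\le\rho$. If $\operatorname{dist}(x,K)\le\delta$, the right side of (5.5) is at least $\kappa\rho/8$. Otherwise, convexity gives $\|\nabla h'(x)\|\ge h(x)/\rho\ge c_0>0$, where $c_0$ is independent of $x$ and $\eta$.

Apply (4.1) with $y=P_\Sigma x_n'$, for $n$ beyond a threshold independent of $\eta$. If $\rho/2\le d(x'_n)\le\rho$, both cases above give $d(x'_{n+1})\le d(x'_n)$. If $d(x'_n)<\rho/2$, then $d(x'_{n+1})^2\le\rho^2/4+O(\tau_n)\le\rho^2$. Thus the region $\{d\le\rho\}$ is invariant. In this region, (4.1) also gives $c\|x'_{n+1}-x_n'\|^2\le2\rho^2$.

Take $N$ large and then $\eta$ small, so that $\|x'_N-p\|<\rho/4$. This proves (5.4). By Theorem 4.4, $\operatorname{dist}(x_n',K')\to0$. Hence (4.1) and (5.5) give
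$$d(x'_{n+1})^2\le(1-\kappa\tau_n)d(x_n')^2+o(\tau_n).$$
Since $\sum\tau_n=\infty$, we get $d(x'_n)\to0$, and the claim follows.

Now consider a family of pairs $(K_\sigma,y_\sigma)$ indexed by a compact interval. Suppose that the sets decrease and are Hausdorff continuous, and that $y_\sigma$ is continuous and uniformly sharp in $K_\sigma$. Finitely many applications of the claim turn a realization of the first pair into a realization of the last. The added weights can be as small as we wish. We call this *continuation*.

**Step 4: one cycle.** By (5.2) and Theorem 4.5(3), a small multiple of $h_{K_1}$ realizes $(K_1,b_1)$.

Suppose that $(K_m,b_m)$ has been realized. Take $\kappa$ from (c), put $\rho=\min\{\kappa/2,\beta_m\}$, take $\delta$ from the claim, and let $\xi=\delta/2$. Continuation along (a) realizes $(K(p_{\beta_m/2}),p_{\beta_m/2})$. Continuation along (b) then realizes $(K(p_\xi),p_\xi)$. The sets $K(p_\sigma)$ shrink as $\sigma$ decreases, because $(0,1)\in K_{m+1}$.

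Since $p'_\xi\in[p_0,b_{m+1}]\subset K(p_\xi)$ and $\|p_\xi-p'_\xi\|\le\delta$, the claim applies with $K'=K(p'_\xi)$, $\Sigma=\Sigma_\xi$ and $N\ge m$. The only stationary point on $\Sigma_\xi$ is $b_{m+1}$, because
$$\langle Fp'_t,\,b_{m+1}-p'_t\rangle=-t(\sqrt2-t)<0,\qquad0<t<\sqrt2.$$
By Theorem 4.5(3), the new iterates converge to $b_{m+1}$.

By (5.4), they travel there from near $p_\xi$, staying within $\rho$ of $\Sigma_\xi$ and taking steps of size $O(\rho)$. Thus some iterate, with index $n_m\ge m$, lies within $M\beta_m$ of $\bar x=(e,1)$, where $M$ is independent of $m$. Finally, continuation along $(K(p'_t),b_{m+1})$, $\xi\le t\le\sqrt2$, realizes $(K_{m+1},b_{m+1})$.

**Step 5: the limit.** Repeat the cycle for all $m$. Choose the weights so small that the infinite sum $h$ is admissible, and that all terms added after $n_m$ is selected move the $n_m$-th iterate by at most $\beta_m$ in total. For this $h$, we have $\Omega=\bigcap K_m\ni b$ and $x_{n_m}\to\bar x$. Since $\langle F\bar x,b-\bar x\rangle=1-\sqrt2<0$, the point $\bar x$ is not in $\Gamma$. $\square$

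The second example shows that (4.5) cannot be weakened.

**Example 5.2.** *Let Condition B hold with $\theta=0$, and suppose that $\{\alpha_n\}$ is nonincreasing and violates (4.5). There are semialgebraic $A$ and $g$ on $\mathbb R^3$, satisfying Condition A with $C=\mathbb R^3$, $S=I$ and $F=\nabla g$, and a starting point for which $\{x_n\}$ does not converge.*

*Proof.* Choose an integer $l\ge2$ with $\sum\alpha_n^{1+1/l}=\infty$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. On $D=\{(p,s):|p|\le2,\ 0\le s\le1\}$, put
$$A_0(p,s)=\big(\eta^2s^{l+1}(1+i)p,\ \eta s^l\big),$$
where $\eta>0$ is small in terms of $l$ and $\bar\lambda$.

For $v=(\xi,\sigma)$, let $Q=\eta^2s^{l+1}|\xi|^2+\eta s^{l-1}\sigma^2$. Differentiation gives
$$\langle A_0'v,v\rangle\ge(1-O(\sqrt\eta))Q,\qquad\|A_0'v\|^2=O(\eta)Q.$$
Hence $I-A_0$ is nonexpansive on $D$. The operator $A=I-(I-A_0)P_D$ is therefore monotone, Lipschitz and semialgebraic. It equals $A_0$ on $D$, vanishes at the origin, and satisfies Condition A(3). Let
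$$g(p,s)=\eta\Big(-s-\tfrac12|p|^2+\max\{|p|-\tfrac12,0\}^2\Big),\qquad x_1=(1,0).$$

Write $x_n=(p_n,s_n)$ and $z_n=(\tilde p_n,\tilde s_n)$. Put $a_n=\eta\lambda_n\alpha_n$ and $b_n=\eta\lambda_n\tilde s_n^{\,l}$. As long as $x_n,z_n\in D$ and $|p_n|\ge\frac12$, the method reads
$$\tilde s_n=s_n+\eta\lambda_n(\alpha_n-s_n^l),\qquad s_{n+1}=s_n+a_n-b_n,$$
$$p_{n+1}=p_n-a_n(|p_n|-1)\frac{p_n}{|p_n|}-\eta\tilde s_nb_n(1+i)\tilde p_n,\qquad\tilde p_n=p_n(1+O(\eta)).$$
If $\eta\bar\lambda l\le1$, both $\tilde s_n$ and $s_{n+1}$ lie between $s_n$ and $\alpha_n^{1/l}$. The quantity $U_n=\big||p_n|-1\big|+3\eta s_n$ satisfies $U_{n+1}\le(1-a_n)U_n+6\eta a_n$. By induction, $U_n\le6\eta$ and the formulas hold for all $n$. They give
$$\arg(p_{n+1}/p_n)\le-\tfrac12\eta\tilde s_nb_n.$$

If $\{p_n\}$ converged, its limit would be nonzero and these arguments would have a finite sum. Thus $\sum\tilde s_n^{\,l+1}<\infty$.

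Multiply $a_n=s_{n+1}-s_n+b_n$ by $\alpha_n^{1/l}$ and sum. Summation by parts gives $\sum_{n\le N}\alpha_n^{1/l}(s_{n+1}-s_n)\le1$. Young's inequality gives $\alpha_n^{1/l}\tilde s_n^{\,l}\le\frac12\alpha_n^{1+1/l}+\tilde s_n^{\,l+1}$. Consequently,
$$\frac\eta2\sum_n\lambda_n\alpha_n^{1+1/l}\le1+\eta\sum_n\lambda_n\tilde s_n^{\,l+1}<\infty,$$
which contradicts the choice of $l$. $\square$

## 6. Conclusion

Under Assumption 3.1, single-loop regularization follows the projected dynamical system on the lower-level solution set, without monotonicity of the upper level and without an error bound. For smooth nonconvex objectives, three is the largest dimension of that set in which all cluster points must be stationary. In every dimension, a computable selection of the iterates approaches the stationary set. For finite-dimensional semialgebraic problems and nonincreasing parameters, condition (4.5) guarantees convergence of the whole sequence, and it is necessary for this guarantee when the inertia is switched off.

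These results concern first-order stationarity. They do not assert local optimality of the limits, and they give no convergence rate under Assumption 3.1 alone.
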